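# The Logarithmic Factor in Most Correlated Arms Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known strategies for finding the $h$ most mutually correlated of $K$ Gaussian arms use order $K\log K$ samples at a constant gap. We determine how much of the logarithm adaptive sampling can remove. For correlations bounded away from one, the minimax sample complexity has order $K(\log h+\min\{\log K,\log^2K/h\})$. Thus nothing can be saved for $h\le\log K$, and the cost falls to $K\log\log K$ near $h=\log^2K$ before rising again. We also find the cost of an approximately optimal subset, both at fixed accuracy and at high accuracy.

## 1 Introduction

Liu and Bubeck (2014) introduced the following problem. The vectors $X^1,X^2,\ldots$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is an unknown $K\times K$ correlation matrix with nonnegative entries. At time $t$, a strategy uses its past observations to choose $A_t\subset[K]$. It then sees $X^t_{A_t}$ at a cost of $|A_t|$ samples. Its target is the set $S^*$ of size $h$ that maximizes
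$$F(S)=\sum_{i\ne j\in S}\sigma_{ij}.$$
Write $d(S)=\sum_{i\ne j\in S}(1-\sigma_{ij})$. The gap of an instance is its smallest suboptimality ratio,
$$R_\Sigma=\min_{|B|=h,\ B\ne S^*}\frac{d(B)-d(B\cap S^*)}{d(S^*)-d(B\cap S^*)}.$$

Let $\alpha(R)=\frac12(\log R-1+1/R)$. Liu and Bubeck show that uniform sampling finds $S^*$ with $O(K+K\log K/\alpha(R_\Sigma))$ samples. Their adaptive algorithms replace $K/\alpha(R_\Sigma)$ by a sum $\mathrm{H_C}$ over the arms, but retain at least one factor $\log K$. They leave lower bounds for adaptive strategies open. In best arm identification, median elimination removes the corresponding logarithm. We ask how much of it can be removed here.

Each quantity below is the least budget with which some strategy succeeds with probability at least $2/3$ on every matrix in the stated class.

**Identification:** The strategy must return $S^*$. We write $n_{\rm all}(R)$ for the class $R_\Sigma\ge R$. We write $n_{\rm id}(\varepsilon)$ for the class in which $R_\Sigma\ge1+\varepsilon$ and $\sigma_{ij}\le1/2$ for $i\ne j$.

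**Approximation:** The strategy must return an *$\varepsilon$-optimal* set, meaning one whose average correlation $F(S)/(h(h-1))$ is within $\varepsilon$ of the maximum. We write $n_{\rm app}(\varepsilon)$ for the class of all matrices, with ties allowed.

Section 2 constructs the hard instances. Section 3 shows that uniform sampling attains $n_{\rm all}$ up to a constant, using an instance with duplicated arms. Section 4 contains the main result. Put
$$\Psi=\min\Big\{\log K,\ \frac{\log^2K}{h}\Big\}.$$
For every fixed, sufficiently small $\varepsilon$, we prove that
$$n_{\rm id}(\varepsilon)\asymp K(\log h+\Psi),\qquad n_{\rm app}(\varepsilon)\asymp K(1+\Psi).$$

| Subset size | $n_{\rm id}/K$ | $n_{\rm app}/K$ |
|---|---|---|
| $h\le\log K$ | $\log K$ | $\log K$ |
| $\log K\le h\le\log^2K$ | $\log^2K/h+\log\log K$ | $\log^2K/h$ |
| $h\ge\log^2K$ | $\log h$ | $1$ |

For fixed $\varepsilon$, one has $\mathrm{H_C}\asymp K$ on the class defining $n_{\rm id}$. Hence $O(\mathrm{H_C})$ samples are insufficient for every $h$. The guarantee $\mathrm{H_C}\log K$ can be improved by a factor of order $\log K/\log\log K$ for suitable $h$, and by no more.

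Section 5 shows that the savings for approximation vanish at high accuracy. If $\varepsilon\le c/h^2$, then $n_{\rm app}(\varepsilon)\asymp K\varepsilon^{-2}\log K$ for every $h$.

**Remark:** Throughout, $2\le h\le\sqrt K$ and $K$ exceeds a universal constant. The letters $c,C$ denote positive universal constants, and $o(1)$ is uniform as $K\to\infty$. The lower bounds also hold for the worst-case expected cost in the fixed-confidence setting with $\delta\le1/6$: stop the strategy at six times that cost.

### Related Work

For independent arms with unknown means, $\Theta(K/\varepsilon^2)$ samples are needed to find an $\varepsilon$-best arm (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). The same holds for $h$ arms with nearly the best average (Zhou et al., 2014). Requiring each of the $h$ arms to be good costs $\Theta(K\log h/\varepsilon^2)$ (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). Simchowitz et al. (2017) give instance-wise refinements. Our terms $1$ and $\log h$, and our halving routine, are adaptations of these results. The term $\Psi$ has no counterpart in them.

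Castro et al. (2014) use the same sampling model to detect a correlated block, and their adaptive lower bound has no logarithm. Scarlett and Cevher (2017) obtain logarithmic lower bounds for actively learning an entire graphical model, through Fano's inequality. Boda and Prashanth (2019) and Saad et al. (2023) treat other objectives for correlated arms. We know of no published adaptive lower bound for the problem of Liu and Bubeck.

Three further ideas are borrowed. Approximating a centroid by a few points goes back to Maurey and to Inaba et al. (1994). Section 5 uses sparse parity systems as in Bogdanov et al. (2002). It also treats noisy observations as erasures, as in Duc et al. (2014).

## 2 Hub Instances

This section describes the model behind all our lower bounds.

### 2.1 Labels and Likelihoods

Let $Z_0,\ldots,Z_M$ be independent standard Gaussians. Among the arms are $N$ *leaves*. Leaf $i$ has a hidden *label* $\ell_i\in\{0,\ldots,M\}$ and a variable $Y_i$. Given $Z$, the $Y_i$ are independent, with
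$$Y_i\sim\mathcal N(\rho Z_{\ell_i},1-\rho^2)\ \text{ if }\ell_i\ge1,\qquad Y_i\sim\mathcal N(0,1)\ \text{ if }\ell_i=0.$$
Every arm will be a known linear combination of $Z$, further independent Gaussians, and, in the case of leaf $i$, the variable $Y_i$. It therefore only helps the strategy if at each step it sees $Z$ and the $Y_i$ of the sampled leaves. We assume this, and we include the strategy's random seed in the history.

Let $T_i$ be the number of samples of leaf $i$. Let $\lambda(z,y)$ be the density of $\mathcal N(\rho z,1-\rho^2)$ with respect to $\mathcal N(0,1)$. Define $L_{i0}=1$, and for $j\ge1$ let $L_{ij}$ be the product of $\lambda(Z_j,Y_i)$ over the samples of leaf $i$ so far.

Suppose the labels are independent with laws $\nu_i$. Then the history has density
$$\prod_i\sum_{j=0}^M\nu_i(j)L_{ij}\tag{1}$$
with respect to its law under all-zero labels. The labels remain independent given the history.

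We write $m_0$ for the largest integer with $(1-\rho^2)^{-m_0}\le\sqrt M$.

### 2.2 The Standard Instance

Suppose $h\ge h_0:=10^6$ and $\rho:=10^4\varepsilon\le1/250$. Put $g=\lfloor h/100\rfloor$ and $H=h-g$. There are $M$ *hubs* of $H$ arms each, and $N=K-MH$ leaves. An arm of hub $j$ and leaf $i$ are, respectively,
$$\tfrac12Z_0+\tfrac12Z_j+\text{noise},\qquad \tfrac58Z_0+\tfrac12Y_i+\text{noise}.$$
The noises are independent and bring each variance to one. All off-diagonal correlations lie in $[0,1/2]$.

The *leading hub* $j(S)$ of a set $S$ is the hub with the most arms in $S$, with ties broken by index. Lemma 7 in the Appendix establishes two properties.

* **(G1)** Suppose some nonzero label is carried by at least $g$ leaves. Then every $\varepsilon$-optimal $S$ contains more than $g/2$ leaves labelled $j(S)$.
* **(G2)** Suppose label $j\ge1$ is carried by exactly $g$ leaves, and every other nonzero label by at most $g/2$. Then $S^*$ is hub $j$ together with its leaves, and $R_\Sigma\ge1+\varepsilon$.

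Here is the intuition for $\Psi$. With polynomially many hubs, reading one label costs about $\varepsilon^{-2}\log K$ samples. To single out the most popular hub, one must read about $\log K$ of its leaves. Its leaves cannot be recognized before they are read, so a fraction $\log K/h$ of all leaves must be read.

## 3 Unrestricted Correlations

When correlations may equal one, a standard second moment argument shows that the whole logarithm is needed.

**Theorem 1.** *For every $R>1$, one has $n_{\rm all}(R)\asymp K+K\log K/\alpha(R)$, with universal constants.*

**Proof.** The upper bound is Theorem 1 of Liu and Bubeck (2014).

For the lower bound, take $\rho=1-1/R$ and $M=\lfloor K^{1/3}\rfloor$. Let hub $j$ consist of $h-1$ copies of $Z_j$, and let the other $N\ge K/2$ arms be the $Y_i$. One uniformly chosen leaf gets a uniform nonzero label, and the others get label $0$.

That leaf and its hub form a set with $d=2(h-1)/R$. Any other $h$-set splits into two nonempty independent parts, so it has $d\ge2(h-1)$. Hence $R_\Sigma\ge R$.

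Apply Lemma 6 to the events $\{i\in\hat S\}$ and average over $i$. The success probability with budget $n$ is at most
$$\frac hN+\frac{n}{N(m_0+1)}+M^{-1/4}.$$
Thus $n\ge cK(m_0+1)$. The claim follows from $\alpha(R)=\frac12\sum_{k\ge2}\rho^k/k\ge\frac14\log\frac1{1-\rho^2}$. ∎

## 4 Fixed-Accuracy Setting

In this section we prove the matching bounds for $n_{\rm id}$ and $n_{\rm app}$.

### 4.1 Upper Bound

Choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=\sigma_{ij}$. For a set or tuple $\mathbf a$ of arms, let $\bar v_{\mathbf a}$ be the mean of its vectors, and put
$$f_{\mathbf a}(i)=2\langle v_i,\bar v_{\mathbf a}\rangle-\|\bar v_{\mathbf a}\|^2\in[-1,1].$$
This is a linear function of $\Sigma$. For every $h$-set $S$,
$$\frac1h\sum_{i\in S}f_{\mathbf a}(i)=\|\bar v_S\|^2-\|\bar v_S-\bar v_{\mathbf a}\|^2,\qquad \|\bar v_S\|^2=\frac{h+F(S)}{h^2}.\tag{2}$$

To *pull $i$ against $\mathbf a$*, draw a uniform member $j$ of $\mathbf a$, sample $\{i,j\}$, and record $1-(X_i-X_j)^2/2$. This is the difference-based statistic of Liu and Bubeck. It has mean $\langle v_i,\bar v_{\mathbf a}\rangle$, variance at most $3$, and uniformly sub-exponential tails.

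> **Input:** accuracy $\varepsilon\in(0,1)$. Put $\gamma=\varepsilon/10^4$, $s=\lceil1/\gamma\rceil$ and $k=\lceil10s\gamma^{-2}\log K\rceil$.
>
> (1) If $k\ge h$, sample all arms $C\gamma^{-2}\log K$ times and return the empirically best set.
>
> (2) Put each arm in $\mathcal U$ independently with probability $k/h$. Abort unless $k\le|\mathcal U|\le2kK/h$. Sample $\mathcal U$ for $C\gamma^{-2}\log K$ steps and estimate its correlations.
>
> (3) Choose $\hat{\mathbf a}\in\mathcal U^s$ to maximize the mean of the $k$ largest estimated values $f_{\mathbf a}(i)$, $i\in\mathcal U$.
>
> (4) Start with all $K$ arms. In round $l=0,1,\ldots$, pull each of the $K_l$ survivors $\lceil3\gamma^{-2}(16/9)^l\rceil$ times against $\hat{\mathbf a}$. Keep the $\max\{h,\lceil K_l/2\rceil\}$ arms with the largest averages in that round.
>
> **Output:** the survivors, once there are $h$ of them.

**Figure 1:** The Subsample and Halve algorithm.

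**Theorem 2.** *The algorithm of Figure 1 returns an $\varepsilon$-optimal set with probability at least $0.9$, using at most*
$$b(\varepsilon)=\frac{CK}{\varepsilon^2}\Big(1+\min\Big\{\log K,\frac{\log^2K}{h\varepsilon^3}\Big\}\Big)$$
*samples. Moreover, $n_{\rm id}(\varepsilon)\le b(\varepsilon^2/32)+CK\varepsilon^{-2}\log h$.*

**Proof.** The cost bound follows from $K_l\le2K/2^l$. By Bernstein's inequality, all correlations estimated in (1) or (2) are accurate to $\gamma$ with probability $1-o(1)$. This settles the case $k\ge h$. Assume $k<h$. The probability of aborting is then $o(1)$.

**Step One: the choice of $\hat{\mathbf a}$.** Let $\Phi(\mathbf a)$ be the mean of the $h$ largest values of $f_{\mathbf a}$. Then
$$\Phi(\mathbf a)=-1+\int_{-1}^1\min\{1,|B_t|/h\}\,dt,\qquad B_t=\{i:f_{\mathbf a}(i)>t\}.$$
The mean of the $k$ largest values on $\mathcal U$ satisfies the same formula with $|B_t\cap\mathcal U|/k$ in place of $|B_t|/h$.

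For a fixed level set, the two integrands differ by more than $\gamma$ with probability at most $2e^{-k\gamma^2/3}$. This is Chernoff's bound, applied to an $h$-subset of $B_t$ when $|B_t|>h$. There are at most $K^{s+1}$ nonempty level sets over all $\mathbf a\in[K]^s$. So with probability $1-o(1)$, every score in (3) is within $2\gamma+3\gamma$ of $\Phi(\mathbf a)$.

With probability $1-o(1)$, one has $|\mathcal U\cap S^*|\ge s$. Given this, a random $s$-subset $\mathbf a$ of $\mathcal U\cap S^*$ is a uniform $s$-subset of $S^*$. Hence $\mathbb E\|\bar v_{\mathbf a}-\bar v_{S^*}\|^2\le\gamma$. By Markov's inequality and equation (2), with probability at least $0.98$,
$$\Phi(\hat{\mathbf a})\ge\|\bar v_{S^*}\|^2-110\gamma .$$

**Step Two: halving.** Put $\mu_i=\langle v_i,\bar v_{\hat{\mathbf a}}\rangle$. The estimation errors $e_i$ in round $l$ satisfy $\mathbb E|e_i|\le\gamma(3/4)^l$.

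Suppose that $r$ of the $h$ best survivors are dropped. Then $K_{l+1}-h+r$ arms outside the best $h$ are kept. Replace the dropped arms by the $r$ of these with the smallest $|e_j|$. Replacing $i$ by $j$ loses at most $|e_i|+|e_j|$, and
$$\frac r{K_{l+1}-h+r}\le\frac h{K_{l+1}}\le\frac{2h}{K_l}.$$
So the mean of the $h$ best values $\mu_i$ falls by at most $3\gamma(3/4)^l$ in expectation.

The total fall is therefore at most $1200\gamma$ with probability $0.99$. By equation (2), $\|\bar v_{\hat S}\|^2\ge\|\bar v_{S^*}\|^2-2510\gamma$. The loss in average correlation is at most twice this loss, which is less than $\varepsilon$.

**Step Three: identification.** Suppose $R_\Sigma\ge1+\varepsilon$ and $\sigma_{ij}\le1/2$. If $|B\setminus S^*|=r$, then
$$F(S^*)-F(B)\ge\tfrac12\varepsilon r(2h-r-1).$$
Taking $r=1$ gives $\langle v_i-v_j,\bar v_{S^*}\rangle\ge\varepsilon/4$ for $i\in S^*$ and $j\notin S^*$. The same inequality shows that an $\varepsilon^2/32$-optimal set $B$ has $r/h\le\varepsilon/16$. Hence $\langle v_i-v_j,\bar v_B\rangle\ge\varepsilon/8$.

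Find such a $B$. Then run (4) against $B$, with $C\varepsilon^{-2}(l+\log h)$ pulls per arm in round $l$. Each estimate is off by $\varepsilon/16$ or more with probability at most $p_l=2^{-l}/(100h)$.

An optimal arm is lost only if some optimal arm is off, or more than $K_{l+1}-h$ arms are off. By Markov's inequality, this has probability at most
$$hp_l+\frac{K_lp_l}{K_{l+1}-h+1}\le3hp_l.$$
These bounds sum to at most $0.06$. ∎

### 4.2 Lower Bound

**Theorem 3.** *There is a universal $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
$$n_{\rm app}(\varepsilon)\ge\frac{cK}{\varepsilon^2}(1+\Psi),\qquad n_{\rm id}(\varepsilon)\ge\frac{cK}{\varepsilon^2}(\log h+\Psi).$$

**Proof.** For $h<h_0$, use the instance of Theorem 1 with $\rho=2h_0\varepsilon$, and halve all correlations by mixing in independent noise. Every set other than $S^*$ then loses at least $\rho/h>\varepsilon$ in average correlation, and $R_\Sigma\ge1+\rho/h$. The proof of Theorem 1 gives $cK\varepsilon^{-2}\log K$ for both problems.

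From now on, $h\ge h_0$ and we use the standard instance. Fix a successful strategy with budget $n$.

**Step One: the terms $1$ and $\log h$.** Take $M=1$.

For approximation, label each leaf $1$ independently with probability $2g/N$. By Lemma 5 and Jensen's inequality, the Kullback–Leibler divergence from the history given $\ell_i=0$ to the history given $\ell_i=1$ is at most $4\rho^2\mathbb E[T_i\mid\ell_i=0]\le8\rho^2\mathbb ET_i$. Pinsker's inequality gives
$$\mathbb P(i\in\hat S\mid\ell_i=1)\le2\,\mathbb P(i\in\hat S)+2\rho\sqrt{\mathbb ET_i}.$$
So $\hat S$ contains on average at most $(2g/N)(2h+2\rho\sqrt{nN})$ leaves labelled $1$. By (G1), this average is at least $g/4$. Hence $n\ge cK/\rho^2$.

For identification, let $\mathbb P_G$ be the law when exactly the leaves in $G$ have label $1$. For $|G|=g$ and $i\notin G$, let $E_{G,i}$ be the event that the output is the hub together with $G$, and that $T_i\le t:=2n/(N-g)$. By (G2), the average of $\mathbb P_G(E_{G,i})$ over pairs $(G,i)$ is at least $1/3$. Cauchy–Schwarz and Lemma 5 give
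$$\mathbb P_G(E_{G,i})^2\le\mathbb E_G[L_{i1}^{-1};E_{G,i}]\ \mathbb E_G[L_{i1};E_{G,i}]\le e^{4\rho^2t}\,\mathbb P_{G\cup\{i\}}(E_{G,i}).$$
The $g+1$ events that share the same $G\cup\{i\}$ are disjoint. Averaging yields $1/9\le e^{4\rho^2t}/(g+1)$, so $n\ge cK\rho^{-2}\log h$.

It remains to prove $n\ge cK\Psi/\rho^2$ for both problems when $h\le\log^2K$.

**Step Two: the prior.** Set
$$M=\lfloor K^{1/3}\rfloor,\qquad\beta=\frac gN,\qquad\theta=2eK^{2/g},\qquad m=\Big\lfloor\frac{\log K}{2000\rho^2}\Big\rfloor .$$
For $J\subset[M]$, let $\nu_J$ give mass $\beta$ to each label in $J$ and mass $\beta/\theta$ to each other nonzero label. The remaining mass, which is at least $1/2$, goes to label $0$. Under $\mathbb P_J$ the labels are independent with law $\nu_J$. Write $\mathbb P_j$ for $\mathbb P_{\{j\}}$.

We help the strategy further. After a leaf receives its $m$-th sample, we *open* it by announcing its label. The strategy can then simulate that leaf, so we may assume it never samples the leaf again. Leaves are opened one at a time in a fixed order, and time now counts both sampling steps and openings. At most $n/m$ leaves are opened.

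The density of the history under $\mathbb P_J$ with respect to $\mathbb P_\emptyset$ is $\prod_i(1+\sum_{j\in J}u_{ij})$. Here, by (1), a closed leaf has
$$u_{ij}=\frac{(\beta-\beta/\theta)(L_{ij}-1)}{\sum_l\nu_\emptyset(l)L_{il}}.$$
An open leaf has $u_{ij}=\theta-1$ if $\ell_i=j$, has $u_{ij}=-(\beta-\beta/\theta)/\nu_\emptyset(0)$ if $\ell_i=0$, and has $u_{ij}=0$ otherwise. The $i$-th factor is the likelihood ratio for changing the prior of leaf $i$ alone. Unless $i$ is open with label $j$,
$$-2\beta\le u_{ij}\le2\beta L_{ij}.\tag{3}$$

Call the history *calm* if no $L_{ij}$ has exceeded $K^{1/10}$. Whatever the labels, Lemma 5 gives
$$\mathbb EL_{ij}^{40}\le e^{1640\rho^2m}\le K\tag{4}$$
at every stopping time. Markov's inequality and a union bound show that the history stays calm with probability at least $1-1/K$.

Let $\Lambda_j=\prod_i(1+u_{ij})$, and let $O_j$ count the open leaves labelled $j$. Let $\tau_j$ be the first time at which
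$$\text{the history is not calm,}\quad\text{or}\quad\Lambda_j>K^{1/10},\quad\text{or}\quad O_j\ge g/2.\tag{5}$$
If there is no such time, let $\tau_j$ be the final time.

**Step Three: openings cannot be aimed at the optimal hub.** We claim that
$$\bar O:=\frac1M\sum_j\mathbb E_jO_j(\tau_j)\le\beta\,(6n/m+9).\tag{6}$$
Up to a constant, this is what opening leaves at random would achieve.

Fix a leaf $i$. Let $\omega$ be the time just before it is opened, with $\omega=\infty$ if it never is. This is a stopping time. Put $\mathbb Q=\mathbb P_\emptyset(\,\cdot\mid\ell_i=0)$ and
$$W_j=\mathbf 1\{\omega<\tau_j\}\,L_{ij}\prod_{i'\ne i}(1+u_{i'j}),\qquad W=\frac1M\sum_jW_j,$$
with all quantities evaluated at time $\omega$. A change of measure gives
$$\mathbb P_j(\ell_i=j,\ \omega<\tau_j)=\beta\,\mathbb E_{\mathbb Q}W_j .$$
By (3) and (5), $W_j\le w:=2K^{1/5}$.

Let $q=\lceil\log K\rceil$, and consider a nonempty $J\subset[M]$ with $|J|\le q$. On a calm history, every leaf $i'$ satisfies
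$$\prod_{j\in J}(1+u_{i'j})\le e^{q^2\zeta^2}\Big(1+\sum_{j\in J}u_{i'j}\Big),\qquad\zeta=2\beta K^{1/10}.$$
Indeed, if $i'$ is open with a nonzero label, at most one $u_{i'j}$ is nonzero. Otherwise all $|u_{i'j}|\le\zeta$, and we use $e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$. Since $Nq^2\zeta^2=o(1)$, it follows that
$$\mathbb E_{\mathbb Q}\prod_{j\in J}W_j\le2\,\mathbb E_J\Big[\mathbf 1\{\omega<\infty\}\prod_{j\in J}L_{ij}\ \Big|\ \ell_i=0\Big]\le2 .$$
For the last inequality, note that $\prod_{j\in J}L_{ij}$ is a mean-one martingale when $\ell_i=0$. Given a fresh $Y_i$, the factors $\lambda(Z_j,Y_i)$ are independent, and each has mean one by Lemma 5.

Now expand $W^q$ as an average over $q$ independent uniform indices. Bound each factor whose index has already appeared by $w$. Each index repeats an earlier one with conditional probability at most $q/M$. Therefore
$$\mathbb E_{\mathbb Q}W^q\le2(1+qw/M)^q\le3.$$
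Splitting according to whether $W\le e$, we obtain
$$\mathbb E_{\mathbb Q}W\le e\,\mathbb Q(\omega<\infty)+3e^{1-q}\le6\,\mathbb P_\emptyset(i\text{ is opened})+9/K.$$
Summing over $i$ proves (6).

**Step Four: few openings give little evidence.** Evaluate all quantities at time $\tau_j$. Since $1/(1+u_{ij})$ is a likelihood ratio with respect to $\mathbb P_j$, we have $\mathbb E_j[u_{ij}/(1+u_{ij})]=0$. Hence
$$\mathbb E_j\log\Lambda_j=\sum_i\mathbb E_j\Big[\log(1+u_{ij})-\frac{u_{ij}}{1+u_{ij}}\Big].$$
The bracket is at most $\log\theta$ if $i$ is open with label $j$. Otherwise it is at most $2u_{ij}^2\le8\beta^2(1+L_{ij}^2)$. By (4), the terms of this second kind have total expectation $o(1)$. Also $\mathbb E_j(\log\Lambda_j)_-=\mathbb E_\emptyset[\Lambda_j(\log\Lambda_j)_-]\le1$. Consequently,
$$\frac{\log K}{10}\,\mathbb P_j(\Lambda_j>K^{1/10})\le(\log\theta)\,\mathbb E_jO_j+2 .$$

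Let $E_j$ be the event that (5) occurs at some time, or that $j(\hat S)=j$. This event is determined at time $\tau_j$. The probability under $\mathbb P_j$ that (5) never occurs and $j(\hat S)=j$ is at most $K^{1/10}\mathbb P_\emptyset(j(\hat S)=j)$.

Using (6) and $\log\theta\le2+2\log K/g$, we get
$$\frac1M\sum_j\mathbb P_j(E_j)\le\bar O\Big(\frac2g+\frac{10\log\theta}{\log K}\Big)+o(1)\le\frac{Cn}{Km}\Big(1+\frac g{\log K}\Big)+o(1).\tag{7}$$

**Step Five: instances with a gap.** Let $G_j$ be the total number of leaves labelled $j$. By Lemma 8, $\mathbb P_j(G_j=g)\ge c/\sqrt g$. For $l\ne j$, Chernoff's bound gives $\mathbb P_j(G_l\ge g/2)\le(2e/\theta)^{g/2}=1/K$. By (G1) and (G2), success in either problem implies
$$\mathbb P_j\big(j(\hat S)=j,\ G_j=g\big)\ge\tfrac23\big(\mathbb P_j(G_j=g)-M/K\big)\ge c/\sqrt g .$$

On the other hand, condition on a calm history at time $\tau_j$. The closed leaves carry label $j$ independently, each with probability at most $2\beta K^{1/10}$. Moreover, $g-O_j\ge g/3$. By Lemma 8, the conditional probability of $G_j=g$ is at most $C/\sqrt g$. Thus
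$$\mathbb P_j\big(j(\hat S)=j,\ G_j=g\big)\le\frac C{\sqrt g}\,\mathbb P_j(E_j)+\frac1K.$$
Hence $\mathbb P_j(E_j)\ge c$ for every $j$. Now (7) gives
$$n\ge cKm\min\{1,\log K/h\}\ge cK\Psi/\rho^2.\qquad∎$$

## 5 High-Accuracy Setting

Subsample and Halve succeeds because a small fraction of the leaves reveals the value of each hub. At high accuracy, the known part of $\Sigma$ can encode a parity system that prevents this.

**Theorem 4.** *There is a universal $c_0>0$ such that, whenever $\varepsilon\le c_0/h^2$, one has $n_{\rm app}(\varepsilon)\asymp K\varepsilon^{-2}\log K$, with universal constants.*

**Proof.** Theorem 2 gives the upper bound. By Theorem 3, we may assume $h\ge C\log K$ for a large constant $C$.

**Step One: the instance.** Start from the standard instance with $M=\lfloor K^{1/3}\rfloor$. Put $s=\lceil g/0.9\rceil$ and $p=\lfloor s/100\rfloor$. Take the triples $(b_{k1},b_{k2},b_{k3})$, $k\in[s]$, and the constant $\kappa$ from Lemma 9. For $y\in\{\pm1\}^p$, write $\chi_k(y)=y_{b_{k1}}y_{b_{k2}}y_{b_{k3}}$.

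Let $V_1,\ldots,V_p$ be new independent standard Gaussians. We modify the leaves as follows, reducing their noise so that the variances remain one.

* Set aside $2p$ *switches*, indexed by $(b,\pm)$. Add $\pm V_b/4$ to switch $(b,\pm)$.
* From the other leaves, form $8s$ classes of a common size $N_0\ge K/(32s)$, indexed by $(k,\xi)\in[s]\times\{\pm1\}^3$. Add $\rho H\sum_{r=1}^3\xi_rV_{b_{kr}}$ to each leaf of class $(k,\xi)$.

All correlations remain nonnegative. Switches and leftover leaves have label $0$.

Put $\beta=1/N_0$, so that $\beta M\le1/2$. Given $x\in\{\pm1\}^{s\times M}$, label the leaves independently. A leaf of class $(k,\xi)$ gets label $j\ge1$ with probability $\beta\,\mathbf 1\{\xi_1\xi_2\xi_3=x_{kj}\}$. Call the resulting law $\mathbb P_x$.

Under $\mathbb P_\emptyset$, the array $x$ is uniform. Under $\mathbb P_j$, its $j$-th column is instead $\chi(y^*)$ for a uniform $y^*$.

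**Step Two: an $\varepsilon$-optimal set reveals $j$.** Say that a leaf of class $(k,\xi)$ *agrees* with $y$ if $\xi_r=y_{b_{kr}}$ for $r=1,2,3$.

Under $\mathbb P_j$, the number of leaves labelled $j$ that agree with $y^*$ is binomial with mean $s$. It is at least $g$ with probability $1-o(1)$.

For $l\ne j$ and a fixed $y$, the corresponding number is a sum of $s$ independent variables. Each is a fair Bernoulli variable times an independent $\mathrm{Bin}(N_0,\beta)$ variable. Chernoff's bound with parameter $1/5$ shows that the sum exceeds $0.7s$ with probability at most $e^{-s/50}$. Since $M2^pe^{-s/50}=o(1)$, we may assume that this happens for no pair $(l,y)$.

Put $\Delta=\rho H/2$, and use the notation $F^\circ$ and $D$ of Lemma 7. For a set $S$, let $y_b\in\{-1,0,1\}$ be the sum of the signs of its switches with index $b$. The modification changes $F(S)$ in three ways.

1. A leaf of class $(k,\xi)$ gains $\Delta\sum_r\xi_ry_{b_{kr}}$ from the switches.
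2. Pairs of classified leaves contribute at most $9\rho^2h^4$ in absolute value.
3. Pairs of opposite switches contribute negatively.

Hub $j$, the $p$ switches of $y^*$, and $g-p$ agreeing leaves labelled $j$ therefore form a set with
$$F\ge F^\circ+4\Delta(g-p)-9\rho^2h^4.$$

Now suppose $j(S)=l\ne j$. Add the gain from the switches to the term $\Delta$ that (9) assigns to each leaf labelled $l$. Every leaf earns at most $4\Delta$. It earns at most $3\Delta$ unless it is labelled $l$ and agrees with $y$, in which case it agrees with any completion of $y$ to a sign vector. Since $S$ has at most $g+D$ leaves and $3\Delta\le h/30$, inequality (9) gives
$$F(S)\le F^\circ+\Delta(3g+0.7s)+10\rho^2h^4.$$

The difference is at least $0.15\Delta s-19\rho^2h^4$. This exceeds $\varepsilon h^2$ when $c_0$ is small. So a successful strategy has $\mathbb P_j(j(\hat S)=j)\ge2/3-o(1)$. Writing $\mathrm{TV}$ for total variation between laws of the history, we conclude that
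$$\frac1M\sum_j\mathrm{TV}(\mathbb P_\emptyset,\mathbb P_j)\ge\frac12.\tag{8}$$

**Step Three: a typical entry of $x$ stays hidden.** Fix $x$, and let $\nu_i$ be the prior of leaf $i$. Put $\Gamma_i=\sum_l\nu_i(l)L_{il}\ge1/2$. Let $\pi_{ij}=\nu_i(j)L_{ij}/\Gamma_i$ be the final posterior probability of label $j$. We have
$$\mathbb E_x\pi_{ij}^2=\nu_i(j)\,\mathbb E_x[\pi_{ij}\mid\ell_i=j],\qquad\pi_{ij}\le\min\{1,2\beta L_{ij}\}.$$
Split according to whether $T_i>m_0$ and apply Lemma 6. This gives
$$\sum_{j\ge1}\mathbb E_x\pi_{ij}^2\le\beta M\Big(2\,\mathbb P_x(T_i>m_0)+M^{-1/4}+2\beta\sqrt M\Big).$$

For a pair $(k,j)$, let $I$ be the $4N_0$ leaves with first index $k$ that can receive label $j$. Obtain $\mathbb Q_{kj}$ from $\mathbb P_x$ by moving their prior mass on $j$ to $0$. This law does not depend on $x_{kj}$. Its density with respect to $\mathbb P_x$ is
$$\prod_{i\in I}(1-z_i),\qquad z_i=\pi_{ij}-\beta/\Gamma_i\ge-2\beta.$$

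Let $\mathbb Q'$ be the law obtained by omitting the $i$-th factor. Then $\mathbb E_{\mathbb Q'}z_i=0$ and $\mathbb Q'\le(1+2\beta)^{4N_0}\mathbb P_x\le e^8\mathbb P_x$. Hence
$$\mathbb E_{\mathbb Q_{kj}}\log(1-z_i)\le-\mathbb E_{\mathbb Q'}[z_i(1-z_i)]=\mathbb E_{\mathbb Q'}z_i^2\le e^8\big(\mathbb E_x\pi_{ij}^2+4\beta^2\big).$$
Sum over $i,k,j$, using $\beta\le32s/K$ and $\sum_iT_i\le n$. We obtain
$$\frac1{sM}\sum_{k,j}\mathrm{KL}(\mathbb Q_{kj},\mathbb P_x)\le C\eta,\qquad\eta:=\frac n{K(m_0+1)}+M^{-1/4}.$$
Let $x^{kj}$ be $x$ with entry $(k,j)$ flipped. Let $\delta_{kj}$ be the average of $\mathrm{TV}(\mathbb P_x,\mathbb P_{x^{kj}})$ over uniform $x$. The triangle inequality through $\mathbb Q_{kj}$, with the inequalities of Pinsker and Jensen, gives
$$\frac1{sM}\sum_{k,j}\delta_{kj}\le C\sqrt\eta .$$

**Step Four: a few entries reveal nothing.** Fix $j$ and all the other columns of $x$. By (1), the density of the history factors as $\prod_k\varphi_k(x_{kj})$. Put $\underline\varphi_k=\min\{\varphi_k(1),\varphi_k(-1)\}$ and expand:
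$$\prod_k\varphi_k(x_{kj})=\sum_{B\subset[s]}\ \prod_{k\notin B}\underline\varphi_k\prod_{k\in B}\big(\varphi_k(x_{kj})-\underline\varphi_k\big).$$
The summands are nonnegative, so they define a joint law of the history and a random set $B$. Given $x$, the probability that $k\in B$ is exactly $\mathrm{TV}(\mathbb P_x,\mathbb P_{x^{kj}})$.

By Lemma 9, a summand with $|B|\le\kappa s$ has the same average whether column $j$ is uniform or equals $\chi(y^*)$. Averaging also over the other columns gives
$$\mathrm{TV}(\mathbb P_\emptyset,\mathbb P_j)\le\mathbb P_\emptyset(|B|>\kappa s)\le\frac1{\kappa s}\sum_k\delta_{kj}.$$
Together with (8) and Step Three, this forces $\eta\ge c$. Hence $n\ge cK(m_0+1)\ge cK\varepsilon^{-2}\log K$. ∎

## 6 Discussion

At a fixed gap and with bounded correlations, the logarithm in the bounds of Liu and Bubeck covers two different costs. Locating the optimal group costs $K\Psi$, which decreases with $h$. Listing its members without error costs $K\log h$, which increases with $h$. Their sum is never smaller than order $K\log\log K$.

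We have not determined the joint dependence on $h$ and $\varepsilon$ everywhere. Our bounds on $n_{\rm app}$ match with universal constants when $h\le\max\{\log K,c\varepsilon^{-1/2}\}$ and when $h\ge\varepsilon^{-3}\log^2K$. In between, they match up to a power of $\varepsilon$. Theorem 4 shows that the formula $K\varepsilon^{-2}(1+\Psi)$ cannot hold uniformly there. The instances in that theorem need not have a gap, so its analogue for $n_{\rm id}$ remains open.

## A Technical Lemmas

**Lemma 5.** *Let $Z,Y$ be independent standard Gaussians. Then $\mathbb E\lambda(Z,y)=1$ for every $y$, and for $|q-1|\rho<1$,*
$$\mathbb E\lambda(Z,Y)^q=\big[(1-\rho^2)^{q-1}(1-(q-1)^2\rho^2)\big]^{-1/2}.$$
*In particular, $\mathbb E\lambda^2=1/(1-\rho^2)$. If $\rho\le1/250$, then $\mathbb E\lambda^{-1}\le e^{4\rho^2}$ and $\mathbb E\lambda^{40}\le e^{1640\rho^2}$. The last bound also holds when $Z$ and $Y$ have correlation $\rho$.*

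**Proof.** The function $\lambda$ is the density of a standard Gaussian pair with correlation $\rho$, relative to an independent pair. Both pairs have the same marginals, which gives the first claim. The formula is a Gaussian integral in the coordinates $(z\pm y)/\sqrt2$. The bounds follow from $-\frac12\log(1-t)\le t$ on $[0,1/2]$. Under correlation $\rho$, the fortieth moment equals the forty-first moment under independence. ∎

Since $A_t$ is chosen before $X^t$ is drawn, a one-sample bound $\mathbb E\lambda^q\le e^a$ makes $L_{ij}^qe^{-aT_i}$ a supermartingale. This is how Lemma 5 is applied to adaptive strategies.

**Lemma 6.** *Fix a leaf $i$ and a law for the other labels. Let $\mathbb P^j$ be the law of the history when $\ell_i=j$. For every event $E$,*
$$\frac1M\sum_{j=1}^M\mathbb P^j(E\cup\{T_i>m_0\})\le\mathbb P^0(E)+\mathbb P^0(T_i>m_0)+M^{-1/4}.$$
*Moreover, $\mathbb E^j[L_{ij};T_i\le m_0]\le\sqrt M$.*

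**Proof.** Stop just before sample number $m_0+1$ of leaf $i$, or at the end if that sample is never requested. Under $\mathbb P^0$, Lemma 5 shows that at this time $\mathbb E^0L_{ij}L_{ij'}=1$ for $j\ne j'$, and $\mathbb E^0L_{ij}^2\le\sqrt M$. The latter bound proves the second claim.

The likelihood ratio $M^{-1}\sum_jL_{ij}$ therefore has variance at most $M^{-1/2}$. The event $E\cup\{T_i>m_0\}$ is determined at the stopping time, so Cauchy–Schwarz proves the first claim. ∎

**Lemma 7.** *In the standard instance, let an $h$-set $S$ have $t_j$ arms of hub $j$ and $a_j$ leaves labelled $j$. Put $\Delta=\rho H/2$ and $D=(H-t_{j(S)})+\sum_{j\ne j(S)}t_j$. There is a number $F^\circ$, depending only on $h$, such that*
$$F(S)\le F^\circ-\frac{hD}{30}+\Delta a_{j(S)}+\frac{\rho^2}4\sum_{j\ge1}a_j(a_j-1),\tag{9}$$
*with equality when $D=0$. Properties (G1) and (G2) hold.*

**Proof.** Write $t=t_{j(S)}$, $u=H-t$ and $w=D-u$. Then $S$ has $x=g+u-w$ leaves. If all labels are zero, then
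$$F(S)=\frac{h(h-1)}4+\phi(x)+\frac14\sum_jt_j(t_j-1),\qquad\phi(x)=\frac{(h-1)x}8+\frac{x(x-1)}{64}.$$
Let $F^\circ$ be this value at $D=0$. The increments of $\phi$ lie in $[(h-1)/8,\,5h/32]$. Also
$$H(H-1)-t(t-1)=u(H+t-1),\qquad\sum_{j\ne j(S)}t_j^2\le w\min\{t,w\}.$$

If $w\le u$, the loss relative to $F^\circ$ is at least $u\big(\frac{H-1}4-\frac{5h}{32}\big)\ge hD/25$.

If $w>u$, then $w-u\le g$, and so $w\min\{t,w\}\le ut+gw$. The loss is then at least
$$\frac{u(H-1)-gw}4+\frac{(w-u)(h-1)}8\ge w\Big(\frac{h-1}8-\frac g4\Big)\ge\frac{hD}{25}.$$

The labels add $\frac\rho2\sum_jt_ja_j+\frac{\rho^2}4\sum_ja_j(a_j-1)$ to $F(S)$. The first term is at most $\Delta a_{j(S)}+\rho hD/2$. This proves (9).

Suppose some hub has at least $g$ leaves. By (9), a set with $a_{j(S)}\le g/2$ falls short of the optimum by at least
$$\Delta g/2-\rho^2h^2/4\ge\rho h^2/1000=10\varepsilon h^2.$$
This proves (G1).

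For (G2), let $S_0$ be hub $j$ with its $g$ leaves, and let $r=|S\setminus S_0|\ge1$. If $j(S)\ne j$, the preceding bound gives $F(S_0)-F(S)\ge10\varepsilon hr$. If $j(S)=j$, then $r=u+g-a_j$, and (9) gives
$$F(S_0)-F(S)\ge\frac{hu}{30}+\Delta(g-a_j)-\frac{\rho^2r^2}4\ge10\varepsilon hr.$$
Hence $S_0=S^*$. The denominator of the suboptimality ratio is at most $2hr$, so $R_\Sigma\ge1+\varepsilon$. ∎

**Lemma 8.** *A sum of independent Bernoulli variables with parameters at most $p$ equals a given integer $a\ge1$ with probability at most $a^{-1/2}+p$. If its mean is $a$, this probability is at least $(e\sqrt a)^{-1}-p$.*

**Proof.** Barbour and Hall (1984) show that a sum with parameters $p_i$ is within total variation $\sum p_i^2/\sum p_i\le p$ of the Poisson law with the same mean. The Poisson probability of $a$ is largest when the mean is $a$. By Stirling's bounds, it then lies between $(e\sqrt a)^{-1}$ and $(2\pi a)^{-1/2}$. ∎

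**Lemma 9.** *There is a universal $\kappa>0$ with the following property. For all large $s$ and $p=\lfloor s/100\rfloor$, there are triples $(b_{k1},b_{k2},b_{k3})\in[p]^3$, $k\in[s]$, such that for uniform $y\in\{\pm1\}^p$, any $\kappa s$ or fewer of the products $y_{b_{k1}}y_{b_{k2}}y_{b_{k3}}$ are independent uniform signs.*

**Proof.** It suffices that no nonempty family of $t\le\kappa s$ triples uses every index an even number of times. Choose all indices independently and uniformly. In a bad family, the $3t$ positions can be matched into pairs with equal indices. So a given family is bad with probability at most $(3t/p)^{3t/2}$. The expected number of bad families is at most
$$\sum_{1\le t\le\kappa s}(es/t)^t(3t/p)^{3t/2}\le\sum_{t\ge1}(C\sqrt\kappa)^t,$$
which is less than one for small $\kappa$. ∎
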